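\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{hyp}{Clique Hypothesis}

\newcommand{\A}{{\bf A}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\one}{{\bf 1}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\supp}{\mathrm{supp}}

\title{The Limit of Efficient Sparse Recovery: Worst-Case Optimality of Basis Pursuit Assuming the Hardness of Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a measurement matrix $\A$, basis pursuit recovers all signals up to a sparsity $k_1(\A)$, its strong threshold. Exhaustive search succeeds up to a sparsity $k_0(\A)$ that can be far larger. We ask whether some efficient decoder improves on $k_1$ whenever there is room to do so. Assuming that the clique problem has no randomized fixed-parameter algorithm, we prove that the answer is no. For every polynomial-time decoder, every $\epsilon>0$ and every $C$, there are a matrix and a $0/1$ signal of sparsity $k\le(1+\epsilon)k_1(\A)$ on which the decoder fails, although there is no noise and $k_0(\A)\ge Ck$. These matrices are equiangular, with coherence $\mu\le(1+\epsilon)/(2k)$. Under the same assumption, the constant $1/2$ in the classical condition $k<\frac12(1+1/\mu)$ is therefore the exact limit of efficient recovery, even when uniqueness is guaranteed. Assuming only $\mathrm{NP}\ne\mathrm{RP}$, we prove the statement about $k_1$ with $1+\epsilon$ replaced by a constant depending on $C$. The results concern worst-case matrices, not the Gaussian ensemble.
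\end{abstract}

\section{Introduction}

In compressed sensing, a vector $\x\in\R^n$ with at most $k$ nonzero entries is to be reconstructed from $\y=\A\x$. The standard decoder is basis pursuit, or $\ell_1$ minimization:
\begin{equation}\label{eq:bp}
\min\|\z\|_1\quad\text{subject to}\quad \A\z=\y .
\end{equation}
Its \emph{strong threshold} $k_1(\A)$ is the largest $k$ for which it recovers every such vector. For Gaussian matrices this threshold was studied by Donoho \cite{D}. For any matrix with columns of equal norm and coherence $\mu$, basis pursuit succeeds whenever
\begin{equation}\label{eq:coh}
k<\tfrac12\left(1+1/\mu\right)
\end{equation}
\cite{DE,GN}, and so does orthogonal matching pursuit \cite{Tropp}. The measurements themselves determine the signal up to a threshold $k_0(\A)\ge k_1(\A)$.

Reweighted, nonconvex and message passing decoders have been designed to enter the gap between the two thresholds; see for example \cite{CWB,DJM}. Khajehnejad, Xu, Avestimehr and Hassibi \cite{KXAH} analyzed a two-step reweighted algorithm that raises the \emph{weak} (typical signal) threshold of Gaussian matrices for many continuous amplitude distributions. They observed no gain for signals of constant amplitude, and they pointed out that it was unknown whether any polynomial-time algorithm has a better strong threshold than \eqref{eq:bp}. Stojnic \cite{Stojnic}, discussing the weak threshold, suggested looking for a negative answer.

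Those papers pose the question for Gaussian matrices. We study it for general matrices, as one does for approximation algorithms: is there a decoder that gains a fixed factor over $k_1(\A)$ whenever the measurements allow it?

\medskip
\noindent\textbf{Our Contributions.} We prove that there is none, assuming that the clique problem has no randomized fixed-parameter algorithm (Theorem~\ref{thm:main}). Recovery becomes hard at sparsity $(1+\epsilon)k_1(\A)$, even if $k_0(\A)$ is larger by any prescribed constant factor. The hard instances are noiseless and exceed the coherence bound \eqref{eq:coh} by a factor of at most $1+\epsilon$. Under the weaker assumption $\mathrm{NP}\neq\mathrm{RP}$, we show that basis pursuit is worst-case optimal up to a constant factor (Theorem~\ref{thm:np}).

The hard signals have constant amplitude. On the matrices of Theorem~\ref{thm:main}, a two-step weighted $\ell_1$ algorithm recovers every signal of the same sparsity that has a small fraction of entries noticeably above the mean amplitude (Proposition~\ref{prop:nonflat}). In this setting, the distinction between flat and spread amplitudes drawn in \cite{KXAH} thus separates hard problems from easy ones.

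Finding sparsest solutions has long been known to be NP-hard \cite{Nat}. There are also hardness results for approximate sparse regression \cite{FKT,Civril}, for its dependence on restricted eigenvalues \cite{ZWJ,LMW}, and for testing recovery conditions \cite{TP}. To our knowledge, none of them places hardness at the threshold of basis pursuit, or applies to noiseless recovery with $k\le k_0(\A)$. The bound \eqref{eq:coh} is known to be sharp \cite{CWX}, but in those examples two sparse signals have the same measurements, so every decoder fails for a trivial reason.

The condition $k\le k_0(\A)$ is the main difficulty. In coding terms it asks for hardness \emph{below} half the minimum distance. The usual reductions use a ball containing many codewords, and so operate above that radius \cite{DMS}. We also start from a dictionary in which very many sparse signals share their measurements. We then classify all of its sparse null vectors, and delete columns so that none of them survives.

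Section~\ref{sec:def} gives the definitions and Section~\ref{sec:model} the problem. Section~\ref{sec:red} presents the reduction and the main theorem, which is proved in Sections~\ref{sec:dict} and~\ref{sec:unique}. Section~\ref{sec:np} treats NP-hardness. Section~\ref{sec:easy} gives two algorithms that delimit the main theorem. Two probabilistic lemmas are proved in the appendices.

\section{Basic Definitions}\label{sec:def}

A vector is $k$-sparse if it has at most $k$ nonzero entries. We write $\supp(v)$ for its support, $v_S$ for its restriction to $S$, and $\one_S$ for the indicator vector of $S$. The support of a subspace is the union of the supports of its vectors. The all-ones vector and matrix are $\one$ and $J$.

We let $k_0(\A)$ be the largest $k$ such that $\ker\A$ contains no nonzero $2k$-sparse vector. We let $k_1(\A)$ be the largest $k$ such that every $k$-sparse $\x$ is the unique solution of \eqref{eq:bp}. By the standard null space characterization \cite{GN}, $k\le k_1(\A)$ if and only if
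\begin{equation}\label{eq:nsp}
\|v_S\|_1<\tfrac12\|v\|_1\qquad\text{for all nonzero }v\in\ker\A\text{ and all }|S|\le k.
\end{equation}
Both thresholds are infinite if the kernel is trivial. They depend only on the kernel, and we allow $\A$ to have redundant rows.

The coherence $\mu(\A)$ is the largest absolute inner product of two different columns after normalization. The matrix is \emph{equiangular} if its columns have equal norms and all these absolute inner products are equal. If the columns have equal norms, each coordinate of the equation $\A^T\A v=0$ gives $|v_i|\le\mu(\|v\|_1-|v_i|)$. Hence
\begin{equation}\label{eq:flat}
\|v\|_\infty\le\frac{\|v\|_1}{1+1/\mu}\qquad\text{for }v\in\ker\A ,
\end{equation}
which together with \eqref{eq:nsp} gives the guarantee \eqref{eq:coh}.

\section{Signal Model and Problem Description}\label{sec:model}

A \emph{decoder} is a randomized polynomial-time algorithm that receives an integer matrix $\A$, the exact vector $\y=\A\x$, and the number $k$ of nonzero entries of $\x$. It \emph{fails} on $(\A,\x)$ if it outputs $\x$ with probability less than $2/3$. In our lower bounds $\x$ is a $0/1$ vector, and the decoder may rely on this. We only count failures with $k\le k_0(\A)$, where exhaustive search recovers every real $k$-sparse signal.

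The main theorem uses the following worst-case assumption.

\begin{hyp}
No randomized algorithm decides whether an $N$-vertex graph has a clique of size $t$, with error probability at most $1/3$, in time $2^{O(t^2)}N^{O(1)}$.
\end{hyp}

This follows from the standard conjecture that W[1]-hard problems have no randomized fixed-parameter algorithms, which excludes time $g(t)N^{O(1)}$ for every computable $g$; see \cite{DF}. By taking $t$ copies of the vertex set, we may assume that the vertices are divided into classes $V_1,\dots,V_t$, with $t\ge2$. From now on, a \emph{clique} has one vertex in each class.

\section{The Reduction}\label{sec:red}

The reduction has four steps. The objects used in steps 2 and 3 are defined in the next two sections.

\medskip
\noindent\textbf{Algorithm 1.} The input is a graph with $N$ vertices and classes $V_1,\dots,V_t$, a number $\epsilon\in(0,1]$, and an integer $C\ge1$. Put $r=2t$ and $D=2C$. Let $q$ be the least prime with
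\begin{equation}\label{eq:q}
q\ge\max\{(10D)^{3r},\ 1+3/\epsilon,\ N^{3/t}\},
\end{equation}
and let $\F$ be the field with $q$ elements.
\begin{enumerate}
\item For each class $V_i$, choose $j_i$ uniformly from $\{0,\dots,\lceil\log_2N\rceil\}$, and keep each vertex of $V_i$ independently with probability $2^{-j_i}$.
\item Form the matrix $\A_0$, the vector $\y$ and the integer $k$ of Lemma~\ref{lem:dict}. The columns of $\A_0$ are indexed by the nonzero pairs $(u,w)\in\F^r\times\F^r$, up to scaling.
\item From the remaining graph, form the set $B\subset\F^r$ of Lemma~\ref{lem:encode}. Draw two independent random sets $Y,Y'\subset\F^r$ as in Lemma~\ref{lem:block}.
\item Delete every column $(u,w)$ for which $u\cdot w\ne0$, or $u\in B\cup Y$, or $w\in Y'$. Output the remaining matrix $\A$, together with $\y$ and $k$.
\end{enumerate}

The idea is as follows. After step 2, every subspace $U$ of $\F^r$ provides a $k$-sparse solution of $\A_0\z=\y$, and $k$ is barely above the coherence bound. The deletions spare only those $U$ that encode a clique, and step 1 makes the clique unique.

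\begin{thm}[Optimality of basis pursuit]\label{thm:main}
Assume the Clique Hypothesis. For every decoder, every $\epsilon\in(0,1]$ and every integer $C\ge1$, there are arbitrarily large $k$, equiangular integer matrices $\A$, and $0/1$ vectors $\x$ with $k$ ones, such that
\begin{equation}\label{eq:main}
k\le(1+\epsilon)\,k_1(\A),\qquad k\le\frac{1+\epsilon}{2\mu(\A)},\qquad k_0(\A)\ge Ck,
\end{equation}
and the decoder fails on $(\A,\x)$.
\end{thm}

Section~\ref{sec:dict} proves the first two inequalities and describes the sparse null vectors of $\A_0$. Section~\ref{sec:unique} deduces the third inequality and completes the proof.

\section{An Equiangular Dictionary, Step 2 of the Reduction}\label{sec:dict}

Give $\Omega=\F^r\times\F^r$ the nondegenerate alternating form
\[
\langle(u,w),(u',w')\rangle=u\cdot w'-u'\cdot w ,
\]
and write $\perp$ for orthogonality under it. A \emph{point} is a one-dimensional subspace, and we identify a subspace with its set of points. A subspace of dimension $j$ has $\theta_j=(q^j-1)/(q-1)$ points. Put
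\[
\nu=\theta_{2r},\qquad k=\theta_r,\qquad \kappa=q^{r-1}.
\]
An \emph{$r$-space} is an $r$-dimensional subspace of $\Omega$. It is \emph{Lagrangian} if it equals its own orthogonal complement. For a subspace $U\subset\F^r$, let $U^\circ$ be its orthogonal complement under the dot product. Then $U\times U^\circ$ is Lagrangian.

The dictionary comes from the classical symplectic graph \cite{BvM}. Lagrangians play the role of the Dirac combs that are extremal in the uncertainty principle of Donoho and Stark \cite{DS}.

\begin{lem}\label{lem:dict}
In time polynomial in $\nu$ one can construct an integer matrix $\A_0$, with one column for each point, and a vector $\y$, with the following properties.
\begin{enumerate}
\item[(a)] $\A_0$ is equiangular with coherence $1/(2\kappa-1)$.
\item[(b)] $\A_0\one_L=\y$ for every Lagrangian $L$.
\item[(c)] Every $f\in\ker\A_0$ has coordinate sum zero and satisfies
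\begin{equation}\label{eq:bal}
\sum_{a\in\Pi}f(a)=\sum_{a\in\Pi^\perp}f(a)\qquad\text{for every $r$-space }\Pi .
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
Let $H_{ab}=1$ if $a\perp b$, and $H_{ab}=0$ otherwise. Counting points in subspaces gives
\[
H\one=\theta_{2r-1}\one,\qquad H^2=\kappa^2I+\theta_{2r-2}J,\qquad H\one_\Pi=\kappa\one_{\Pi^\perp}+\theta_{r-1}\one
\]
for every $r$-space $\Pi$. The matrix $G=2\kappa I-2H+J$ has diagonal entries $2\kappa-1$ and off-diagonal entries $\pm1$. Its eigenvalue on $\one$ is $\gamma=2\kappa-2\theta_{2r-1}+\nu>0$. On vectors with sum zero, its eigenvalues are $0$ and $4\kappa$.

The symmetric integer matrix $P=\nu G-\gamma J$ therefore satisfies $P^2=4\kappa\nu P$. Write $4\kappa\nu\gamma$ as a sum of four squares, and append the four corresponding constant rows to $P$. The resulting matrix $\A_0$ has
\[
\A_0^T\A_0=P^2+4\kappa\nu\gamma J=4\kappa\nu^2G,
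\]
which proves (a).

For every Lagrangian $L$ we have $G\one_L=(\theta_r-2\theta_{r-1})\one$. The difference of two such indicators thus lies in $\ker G=\ker\A_0$. This proves (b), with $\y$ computed from any one Lagrangian.

Finally, $Gf=0$ implies $\one^Tf=0$ and $Hf=\kappa f$. Then $\kappa\one_\Pi^Tf=\one_\Pi^THf=\kappa\one_{\Pi^\perp}^Tf$, which is (c).
\end{proof}

Let $\A$ consist of at least two columns of $\A_0$. Then $\mu(\A)=1/(2\kappa-1)$, and $k_1(\A)\ge\kappa-1$ by \eqref{eq:coh}. Since $\kappa\ge q\ge1+3/\epsilon$,
\begin{equation}\label{eq:ratio}
2\mu(\A)\,k\le\frac{k}{\kappa-1}\le\Big(\frac{q}{q-1}\Big)^2\le1+\epsilon .
\end{equation}
This gives the first two inequalities in \eqref{eq:main}.

\subsection{Structure of the Sparse Null Vectors}

Call a real function on the points \emph{balanced} if it satisfies \eqref{eq:bal}. For $r$-spaces $X$ and $\Pi$ we have $\dim(X\cap\Pi)=\dim(X^\perp\cap\Pi^\perp)$, so $\one_X+\one_{X^\perp}$ is balanced. We show that all sparse balanced functions are built from these. The proof never compares the sizes of the entries of $f$, which is why its conclusion is exact.

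\begin{thm}[Sparse null vectors]\label{thm:struct}
Let $q\ge(10D)^{3r}$. Every balanced function $f$ with at most $Dk$ nonzero values is a linear combination of the indicators of at most $2D$ $r$-spaces.
\end{thm}

\begin{proof}
Suppose that $S=\supp(f)$ is nonempty, and put $\eta=2D/(q-1)$. Then $|S|q^{-r}\le\eta/2$ and $\theta_{r-1}<\eta k$. The bound on $q$ gives
\begin{equation}\label{eq:eta}
\eta<\frac{(3D)^{-2r}}{6r}.
\end{equation}

\emph{Each point of $S$ is orthogonal to many points of $S$.}
Fix $a\in S$, and let $\Pi$ be a uniformly random $r$-space containing $a$. Any other point lies in $\Pi$ with probability $(k-1)/(\nu-1)\le q^{-r}$. So with probability at least $1/2$ we have $\Pi\cap S=\{a\}$, and then \eqref{eq:bal} forces $\Pi^\perp$ to meet $S$.

Now $\Pi^\perp$ is a uniformly random $r$-space inside $a^\perp$. It contains a given point of $a^\perp$ with probability $\theta_r/\theta_{2r-1}\le1/\kappa$. Therefore
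\[
|S\cap a^\perp|\ge\kappa/2\ge k/3\ge|S|/(3D).
\]
In particular $|S|\ge k/3$.

\emph{Some $r$-space contains many points of $S$.}
Draw $a,b_1,\dots,b_{2r}$ independently and uniformly from $S$, and let $X_j$ be the span of $b_1,\dots,b_j$. With probability at least $(3D)^{-2r}$, all the $b_j$ lie in $a^\perp$. That space has dimension $2r-1$, so in this event $b_{j+1}\in X_j$ for some $j<2r$. Hence, for some fixed $j$,
\[
\mathbb E\left[\frac{|S\cap X_j^\perp|}{|S|}\cdot\frac{|S\cap X_j|}{|S|}\right]
=\mathbb P\big(a\in X_j^\perp,\ b_{j+1}\in X_j\big)\ge\frac{(3D)^{-2r}}{2r}.
\]
By \eqref{eq:eta} and $|S|\ge k/3$, there is a subspace $X$ such that $X$ and $X^\perp$ each contain more than $\eta k$ points of $S$. Since $\eta k>\theta_{r-1}$, both have dimension at least $r$. So both are $r$-spaces.

\emph{The function is almost constant on $X$ and $X^\perp$.}
Let $\Pi$ be uniform among the $r$-spaces that meet $X$ in exactly one point, and call that point $a$. Then $\Pi^\perp$ is uniform among the $r$-spaces that meet $X^\perp$ in exactly one point, namely $b=(\Pi+X)^\perp$.

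The stabilizer of $X$ in the general linear group of $\Omega$ preserves the distribution of $\Pi$. It acts transitively on pairs consisting of a point of $X$ and a hyperplane containing $X$. Thus $a$ and $b$ are independent and uniform in $X$ and $X^\perp$.

The stabilizer is also transitive on the points outside $X$, so each of them lies in $\Pi$ with probability $(k-1)/(\nu-k)\le q^{-r}$. The same estimate holds for $\Pi^\perp$ and the points outside $X^\perp$. With probability at least $1-\eta$, then, $\Pi$ misses $S\setminus X$ and $\Pi^\perp$ misses $S\setminus X^\perp$. In that case \eqref{eq:bal} reads $f(a)=f(b)$.

If two independent variables agree with probability at least $1-\eta$, each has a value of probability at least $1-\eta$. Here the two values coincide, because $(1-\eta)^2>\eta$. So there is a number $\lambda$ such that $f=\lambda$ at all but at most $\eta k$ points of $X$, and likewise of $X^\perp$. Since $|S\cap X|>\eta k$, we have $\lambda\ne0$.

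\emph{Subtraction.}
Subtract $\lambda(\one_X+\one_{X^\perp})$ from $f$ if $X\ne X^\perp$, and subtract $\lambda\one_X$ otherwise. The result is balanced. Two distinct $r$-spaces share fewer than $\eta k$ points. Hence each space used removes at least $(1-2\eta)k$ points from the support and adds at most $\eta k$. The support shrinks by at least $k/2$ per space. Repeating the argument, we reach the zero function after using at most $2D$ spaces.
\end{proof}

\section{Unique Recovery, Steps 1, 3 and 4 of the Reduction}\label{sec:unique}

We need three facts about the remaining steps. The first is a form of Valiant--Vazirani isolation \cite{VV}, proved in Appendix~\ref{app:iso}.

\begin{lem}\label{lem:iso}
If the graph has a clique, then exactly one clique survives step 1 with probability at least $(6\lceil\log_2N\rceil+6)^{-t}$.
\end{lem}

The second encodes cliques as graphs of linear maps. A related encoding was used by Lin \cite{Lin}.

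\begin{lem}\label{lem:encode}
In time polynomial in $q^r$ one can construct a set $B\subset\F^r\setminus\{0\}$, closed under nonzero scaling, such that the $t$-dimensional subspaces disjoint from $B$ correspond bijectively to the cliques of the graph. The clique can be read off from the subspace.
\end{lem}

\begin{proof}
Assign distinct vectors $\phi(v)\in\F^t$ to the vertices so that different pairs of distinct vertices have different sums. This can be done greedily, since each new vector must avoid fewer than $N^3\le q^t$ values $\phi(v)+\phi(v')-\phi(v'')$.

Write $\F^r=\F^t\times\F^t$, and let $e_1,\dots,e_t$ be the standard basis of $\F^t$. Let $B$ consist of the nonzero multiples of:
\begin{itemize}
\item $(0,z)$ with $z\ne0$;
\item $(e_i,z)$ with $z\notin\phi(V_i)$;
\item $(e_i+e_j,z)$ with $i<j$, where $z$ is not $\phi(v)+\phi(v')$ for any edge $vv'$ between $V_i$ and $V_j$.
\end{itemize}
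A $t$-dimensional subspace avoids the first family exactly when it is the graph of a linear map $T:\F^t\to\F^t$. It then avoids the second exactly when $Te_i=\phi(v_i)$ for some vertices $v_i\in V_i$. Since pair sums are distinct, it also avoids the third exactly when these vertices are pairwise adjacent.
\end{proof}

The third fact provides a set that usually misses a given $t$-dimensional subspace, but meets every larger subspace in many directions. Call $Y\subset\F^r$ \emph{blocking} if, for every subspace $U$ with $\dim U>t$, the set $Y\cap U$ is not covered by $2D$ proper subspaces of $U$.

\begin{lem}\label{lem:block}
Select each one-dimensional subspace of $\F^r$ independently with probability $1/(10\theta_t)$, and let $Y$ consist of the nonzero vectors of the selected subspaces. Then $Y$ is blocking with probability at least $0.9$. It misses any fixed $t$-dimensional subspace with probability at least $0.9$.
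\end{lem}

\begin{proof}
The second claim is a union bound. For the first, there are at most $q^{r^2+2Dr}$ choices of $U$ and of $2D$ hyperplanes of $U$. If $\dim U=j>t$, the hyperplanes leave at least $\theta_j-2D\theta_{j-1}\ge(q-2D)\theta_t$ one-dimensional subspaces of $U$ uncovered. The failure probability is thus at most $q^{r^2+2Dr}e^{-(q-2D)/10}$. By \eqref{eq:q}, we have $q\ge10^{12}$, and both $r^2+2Dr$ and $\ln q$ are at most $q^{1/3}$. So this probability is less than $0.1$.
\end{proof}

These facts lead to the key result of this section.

\begin{thm}[Unique recovery]\label{thm:unique}
Suppose that $U_*$ is the only $t$-dimensional subspace disjoint from $B$. Suppose also that $Y$ and $Y'$ are blocking, that $Y$ misses $U_*$, and that $Y'$ misses $U_*^\circ$. Then all columns of $L_*=U_*\times U_*^\circ$ survive step 4, $\A\one_{L_*}=\y$, and $\ker\A$ contains no nonzero $Dk$-sparse vector.
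\end{thm}

\begin{proof}
The first two claims follow from the deletion rule and Lemma~\ref{lem:dict}(b).

Let $f\in\ker\A$ be $Dk$-sparse, and extend it by zero to the deleted points. By Lemma~\ref{lem:dict}(c) and Theorem~\ref{thm:struct},
\[
f=\sum_ic_i\one_{\Pi_i},
\]
with at most $2D$ distinct $r$-spaces $\Pi_i$ and nonzero coefficients $c_i$. Call a nonzero vector of $\Pi_i$ \emph{private} if it lies in no other $\Pi_j$. At a private vector $f$ equals $c_i$, so no private vector is deleted. We use this three times.

First, $u\cdot w$ vanishes on every $\Pi_i$. Otherwise it is a nonzero quadratic polynomial on $\Pi_i$, with at most $2q^{r-1}$ zeros. The other spaces cover at most $2Dq^{r-1}$ vectors of $\Pi_i$. As $q>2D+2$, some private vector would have $u\cdot w\neq0$ and be deleted.

Second, each $\Pi_i$ is a product. Let $U_i$ and $W_i$ be its projections on the two factors of $\Omega$, and let $F_i(u)=\{w:(u,w)\in\Pi_i\}$. For $u\in U_i$, this fiber is a coset of $F_i(0)$. For $j\ne i$ put
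\[
U_{ij}=\{u\in U_i: F_i(u)\subset F_j(u)\}.
\]
If $U_{ij}$ is nonempty, then $F_i(0)\subset F_j(0)$, and $U_{ij}$ is the projection of $\Pi_i\cap\Pi_j$. It is then a proper subspace of $U_i$, since $\Pi_i\not\subset\Pi_j$.

Suppose that a nonzero $u\in U_i$ lies in no $U_{ij}$. Then each $F_j(u)$ covers at most a fraction $1/q$ of $F_i(u)$, so some $(u,w)\in\Pi_i$ is private. Consequently
\begin{equation}\label{eq:cover}
(B\cup Y)\cap U_i\subset\bigcup_{j\ne i}U_{ij}.
\end{equation}
Since $Y$ is blocking, $\dim U_i\le t$. The same argument with $Y'$ gives $\dim W_i\le t$. But $\Pi_i\subset U_i\times W_i$ has dimension $2t$. So $\Pi_i=U_i\times W_i$, with both factors of dimension $t$. As $u\cdot w$ vanishes on $\Pi_i$, we get $W_i=U_i^\circ$.

Third, the spaces $F_i(0)=U_i^\circ$ are now distinct and have equal dimensions. All the sets $U_{ij}$ are therefore empty, and \eqref{eq:cover} shows that each $U_i$ is disjoint from $B$. Hence $U_i=U_*$, and $f$ is a multiple of $\one_{L_*}$. Its coordinates sum to zero, so $f=0$.
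\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that a decoder succeeds on all pairs $(\A,\x)$ of the stated kind that satisfy \eqref{eq:main} and have $k$ sufficiently large. Increasing $C$ only shrinks this class. Since Algorithm 1 produces $k\ge q\ge C$, we may assume that its $k$ is always large enough.

Run Algorithm 1 on a graph that has a clique. By Lemmas~\ref{lem:iso}--\ref{lem:block}, the hypotheses of Theorem~\ref{thm:unique} hold with probability at least $0.6\,(6\lceil\log_2N\rceil+6)^{-t}$. When they do, $\x=\one_{L_*}$ has $k$ ones and $k_0(\A)\ge Dk/2=Ck$. Together with \eqref{eq:ratio}, this gives \eqref{eq:main}. The decoder then returns $\x$ with probability at least $2/3$. Its support reveals $U_*$, and hence a clique, which we verify directly.

By \eqref{eq:q} and Bertrand's postulate, $\nu\le q^{4t}\le2^{O(t^2)}N^{12}$. Each run takes time polynomial in $\nu$, and $O(\log N)^t\le2^{O(t^2)}N$ independent runs find a clique with probability at least $2/3$. A graph without a clique is never accepted. This contradicts the Clique Hypothesis.
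\end{proof}

\section{Generalization to NP-Hardness}\label{sec:np}

A different construction needs only $\mathrm{NP}\ne\mathrm{RP}$. It loses the sharp constant and the statement about coherence.

\begin{thm}\label{thm:np}
Assume $\mathrm{NP}\ne\mathrm{RP}$. For every integer $C\ge1$ there is a constant $\Lambda$ with the following property. Every decoder fails on pairs $(\A,\x)$, where $\x$ is a $0/1$ vector with an arbitrarily large number $k$ of ones, such that
\[
k\le\Lambda\,k_1(\A)\qquad\text{and}\qquad k_0(\A)\ge Ck .
\]
\end{thm}

We reduce from the NP-complete problem Exact Cover: given $N$ nonempty subsets of a finite set, find a subfamily that partitions it. The proof uses the fact that sparse tensors over a suitable code have low rank. This idea comes from work on minimum distance problems \cite{AK,BGLR}. Here we must also exclude every sparse null vector and keep the null space property \eqref{eq:nsp}.

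Divide the coordinates of $\R^{hb}$ into $h$ blocks of size $b$, and let $\ell(v)$ be the sum of $v$ over the first block. A \emph{word} is a $0/1$ vector with exactly one $1$ in each block. The following lemma is proved in Appendix~\ref{app:code}.

\begin{lem}\label{lem:code}
Fix integers $\rho\ge1$ and $\tau\ge3$. There are $c>0$ and a randomized polynomial-time algorithm that turns an Exact Cover instance into integer equations for a subspace $K\subset\R^{hb}$, where $h$ can be made to exceed any fixed constant. All block sums of every $v\in K$ equal $\ell(v)$, and every word in $K$ yields an exact cover. If a cover exists, then the following hold together with inverse polynomial probability.
\begin{enumerate}
\item[(a)] $K$ contains exactly one word $u_*$.
\item[(b)] Every nonzero $v\in K$ has at least $(1-\frac1{2\tau})h$ nonzero entries. Every subspace of $K$ of dimension greater than $\rho$ has support larger than $\rho h/2$.
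\item[(c)] $\|v_S\|_1\le\frac1{3\tau}\|v\|_1$ whenever $v\in K$ and $|S|\le ch$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
Apply the lemma with $\rho=8C$ and $\tau=\rho+2$. The unknown signal is a tensor $M\in(\R^{hb})^{\otimes\tau}$. For symmetric $M$ and a form $F$ of degree $\tau$, define $M[F]$ linearly by $M[v_{i_1}\cdots v_{i_\tau}]=M_{i_1\dots i_\tau}$. Put $Q_i(v)=v_i(v_i-\ell(v))$. The system $\A M=\y$ consists of the following polynomially many linear equations:
\begin{itemize}
\item $M$ is symmetric, and all its one-dimensional fibers lie in $K$;
\item $M[Q_iF]=0$ for every $i$ and every monomial $F$ of degree $\tau-2$;
\item $M[\ell^\tau]=1$.
\end{itemize}
Assume (a)--(c). Then $\x=u_*^{\otimes\tau}$ is a $0/1$ solution with $k=h^\tau$ ones, and it reveals a cover.

\emph{The threshold $k_1$.}
We claim that $\|M_S\|_1\le\frac{j}{3\tau}\|M\|_1$ whenever $M\in K^{\otimes j}$ and $|S|\le(ch)^j$. For $j=1$ this is (c). For larger $j$, slice $M$ by its first index. At most $ch$ slices contain more than $(ch)^{j-1}$ elements of $S$. By (c), applied to each fiber in the first direction, these slices carry at most a fraction $\frac1{3\tau}$ of $\|M\|_1$. Induction applies to each of the other slices, which proves the claim.

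Taking $j=\tau$ and using \eqref{eq:nsp} gives $k_1(\A)\ge\lfloor c^\tau k\rfloor$. For large $h$ we can therefore take $\Lambda=2c^{-\tau}$.

\emph{The threshold $k_0$.}
Let $M\in\ker\A$ be $2Ck$-sparse, and let $U\subset K$ be the span of its fibers in the first direction. By symmetry, $M\in U^{\otimes\tau}$. Each index in the support of $U$ gives a nonzero slice in $K^{\otimes(\tau-1)}$. Minimum support sizes multiply under tensor products, so by (b) such a slice has at least $h^{\tau-1}/2$ nonzero entries. Thus $U$ has support at most $4Ch=\rho h/2$, and $d=\dim U\le\rho$.

Choose $d$ of the coordinates, $z_1,\dots,z_d$, that parametrize $U$. The value $M[F]$ depends only on the restriction of $F$ to $U$, which is a form in $z$. Define a linear functional $\mathcal L$ on polynomials in $z$ of degree at most $\tau$ by
\[
\mathcal L(F)=M[F\,\ell^{\,\tau-\deg F}]\qquad\text{for monomials }F.
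\]
The equations involving the $Q_i$ show that $\mathcal L$ is unchanged when $z_i^2$ is replaced by $z_i$. So $\mathcal L$ depends only on the values of a polynomial on $\{0,1\}^d$, and
\[
\mathcal L(F)=\sum_{\alpha\in\{0,1\}^d}c_\alpha F(\alpha)
\]
for some real numbers $c_\alpha$. Let $u_\alpha\in U$ have coordinates $z=\alpha$. Taking $F$ homogeneous of degree $\tau$ gives $M=\sum_\alpha c_\alpha u_\alpha^{\otimes\tau}$.

Let $\chi_\alpha$ be the multilinear indicator polynomial of $\alpha$. Its degree is $d\le\tau-2$, so $0=\mathcal L(Q_i\chi_\alpha)=c_\alpha Q_i(u_\alpha)$ for every $i$. If $c_\alpha\ne0$, every entry of $u_\alpha$ is therefore $0$ or $\ell(u_\alpha)$. Such a vector of $K$ is zero or a multiple of a word in $K$. By (a), $M$ is a multiple of $u_*^{\otimes\tau}$. Since $M[\ell^\tau]=0$, we conclude that $M=0$. Hence $k_0(\A)\ge Ck$.

A decoder that succeeds on all these pairs for large $k$ finds an exact cover after polynomially many runs, and each answer can be verified. This would give $\mathrm{NP}=\mathrm{RP}$.
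\end{proof}

\section{Tractable Cases}\label{sec:easy}

Two simple algorithms explain the form of Theorem~\ref{thm:main}. Throughout this section the columns of $\A$ have unit norm.

The first shows that the hard signals have to be nearly flat. It follows the plan of \cite{KXAH}, a support estimate followed by weighted $\ell_1$ minimization. Its second step uses the known coherence condition for a partially known support \cite{HSIG}.

\begin{prop}\label{prop:nonflat}
Let $\x$ have $k\le(1+\epsilon)/(2\mu)$ nonzero entries, and put $g=\lceil2\epsilon k\rceil$. Suppose that at least $g$ entries exceed $(1+\epsilon)\|\x\|_1/k$ in magnitude. Let $L$ index the $g$ largest entries of $\A^T\y$ in magnitude. Then $\x$ is the unique minimizer of $\|\z_{\overline L}\|_1$ subject to $\A\z=\y$.
\end{prop}

\begin{proof}
Let $S=\supp(\x)$. We have $\|\A^T\y-\x\|_\infty\le\mu\|\x\|_1$, and at least $g$ entries of $\x$ exceed $2\mu\|\x\|_1$ in magnitude. So $L\subset S$. Since $2k-g<1+1/\mu$, inequality \eqref{eq:flat} gives $2\|v_{S\setminus L}\|_1+\|v_L\|_1<\|v\|_1$ for every nonzero $v\in\ker\A$. Equivalently, $\|v_{S\setminus L}\|_1<\|v_{\overline S}\|_1$. Adding $v$ to $\x$ therefore strictly increases the objective.
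\end{proof}

Suppose the nonzero amplitudes are i.i.d.\ with finite mean and nonconstant magnitude. By the law of large numbers, the amplitude hypothesis then holds with probability tending to one as $k\to\infty$, provided $\epsilon$ is small enough for that distribution.

The second algorithm shows that the instances of Theorem~\ref{thm:main} are not NP-hard, unless NP has randomized quasi-polynomial algorithms.

\begin{prop}\label{prop:quasi}
If $\x$ is a $0/1$ vector with $k\le\min\{1/\mu,\,k_0(\A)\}$ ones, it can be recovered by testing $n^{O(\log n)}$ candidates.
\end{prop}

\begin{proof}
We use Maurey's sampling argument. Put $E=\A^T\A-I$. Sample $s=\lfloor8\ln(2n)\rfloor+1$ indices independently and uniformly from $\supp(\x)$, and let $\tilde\x$ be $k$ times their empirical distribution. Each entry of $E\tilde\x$ is an average of $s$ independent variables in $[-1,1]$, and $E\tilde\x$ has mean $E\x$. By Hoeffding's inequality, some sample has $\|E\tilde\x-E\x\|_\infty<1/2$. For that sample, rounding $\A^T\y-E\tilde\x$ gives $\x$. Try all $n^s$ samples, and return the $k$-sparse candidate that matches $\y$.
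\end{proof}

\section{Conclusion}

Under the Clique Hypothesis, no polynomial-time decoder improves the strong threshold of basis pursuit by a fixed factor on all matrices that leave room for it. The same holds for the coherence bound. Under $\mathrm{NP}\neq\mathrm{RP}$, the possible worst-case gain over basis pursuit is bounded by a constant.

We have not proved NP-hardness at the sharp factor $1+\epsilon$. By Proposition~\ref{prop:quasi}, a proof using $0/1$ signals would presumably need matrices whose null space property does not come from coherence. Our theorems also give no bound on how stably exhaustive search recovers real signals from the hard matrices. Finally, they do not address weak thresholds, and they leave room for better decoders on particular ensembles, including the Gaussian one.

\appendix

\section{Proof of Lemma \ref{lem:iso}}\label{app:iso}

Process the classes in order. Suppose that, before class $i$ is processed, exactly $s\ge1$ of its vertices belong to surviving cliques. With probability $1/(\lceil\log_2N\rceil+1)$ we choose $j_i=\lceil\log_2s\rceil$. In that case exactly one of these $s$ vertices is kept with probability
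\[
s2^{-j_i}(1-2^{-j_i})^{s-1}\ge\frac1{2e}>\frac16 .
\]
If this happens for every class, exactly one clique remains. \qed

\section{Proof of Lemma \ref{lem:code}}\label{app:code}

The construction follows the locally dense codes and lattices of \cite{DMS,Mic}, with an expander added to obtain (c). Put
\[
\delta=\frac1{8\tau},\qquad a=\frac{\rho+3}{\delta},\qquad p=h^a,\qquad b=p^a,\qquad n_0=hb,
\]
where $h$ is the larger of $2N/\delta$ and a sufficiently large integer constant.

\medskip\noindent\emph{Supports of subspaces.}
Let $R$ have $m_1=\lfloor(1-3\delta)ah\rfloor$ rows and $n_0$ columns, with independent entries uniform in $\{0,\dots,p-1\}$. Fix $1\le j\le\rho$ and put $s=\lfloor(1-4\delta)jh\rfloor\ge h/2$. If some $s$ columns have nullity at least $j$, then $j$ of them lie in the span of the others. A column lies in a fixed subspace of dimension at most $s$ with probability at most $p^{-(m_1-s)}$. So this event has probability at most
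\[
\binom{n_0}{s}\binom sj\,p^{-j(m_1-s)}\le p^{(a+1+j)s-jm_1}\le p^{jh(\rho+2-\delta a)}\le p^{-h}.
\]
With high probability, then, every $j$-dimensional subspace of $\ker R$ with $1\le j\le\rho$ has support larger than $(1-4\delta)jh$. On words $u$, the vector $Ru$ takes at most $(hp)^{m_1}\le b^{(1-2\delta)h}$ values.

\medskip\noindent\emph{The null space property.}
A bipartite graph of left degree $d$ is a $(2s,\beta)$-expander if every set $T$ of at most $2s$ left vertices has at least $(1-\beta)d|T|$ neighbors. Let $E$ be its adjacency matrix, with one column per left vertex. Berinde et al.\ \cite{BGIKS} proved that, for $\beta<1/2$,
\[
\|v_S\|_1\le\frac{2\beta}{1-2\beta}\|v\|_1\qquad\text{for }v\in\ker E,\ |S|\le s .
\]
Take $\beta=1/(20\tau)$ and now $s=\lfloor ch\rfloor$. By the usual union bound, a random graph with $n_0$ left vertices, $d=\lceil c_1\log n_0\rceil$ and $m_2=c_1sd$ right vertices is such an expander with high probability. Here the integer $c_1$ depends only on $\beta$.

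For a word $u$, the entries of $Eu$ are nonnegative integers with sum $hd$. Since $n_0\le b^2$, the number of possible values is at most
\[
\binom{hd+m_2}{m_2}\le b^{\,O_\beta(c\log(1/c))\,h}\le b^{\delta h},
\]
once $c\le1/(10\tau)$ is chosen small enough.

\medskip\noindent\emph{Embedding a cover.}
Choose a uniformly random word $u_0$, and let $\mathcal U$ be the set of words $u$ with $Ru=Ru_0$ and $Eu=Eu_0$. The $b^h$ words fall into at most $b^{(1-\delta)h}$ such classes. Hence $|\mathcal U|\ge b^{\delta h}/2$ with probability at least $1/2$. Assume this holds.

Label the coordinates independently. Each of the $N$ given sets is used as a label with probability $\pi=1/(2hN)$, and otherwise the label is the empty set. Let the columns of $\Phi$ be the indicator vectors of the labels. Any word with $\Phi u=\one$ yields an exact cover. We show that if a cover exists, then $\mathcal U$ contains such a word with probability at least $1/(2e)$.

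We first pass to a spread subfamily, as in \cite{ALWZ}. Put $\Gamma=b^{\delta/2}\ge h/\pi$. Choose a maximal partial word, defined on a set $Z$ of blocks, whose set $\mathcal U'$ of extensions in $\mathcal U$ has size at least $\Gamma^{-|Z|}|\mathcal U|$. By maximality, any prescribed values on $j$ further blocks are taken by at most a fraction $\Gamma^{-j}$ of $\mathcal U'$. Also $|\mathcal U'|\ge b^{\delta h/2}/2>b^{N-1}$, so at least $N$ blocks lie outside $Z$.

Fix a cover. Assign its sets as targets to distinct blocks outside $Z$, and give the other blocks outside $Z$ the empty target. Let $X$ count the words of $\mathcal U'$ whose labels match all the targets. Each target has probability at least $\pi$, so
\[
\frac{\mathbb EX^2}{(\mathbb EX)^2}\le\sum_{j=0}^h\binom hj(\pi\Gamma)^{-j}\le e .
\]
Thus $X>0$ with probability at least $1/e$. Independently, the coordinates selected by the partial word all have empty labels with probability at least $1/2$. This proves the claim.

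\medskip\noindent\emph{Isolation.}
Give the coordinates independent weights $\omega_i$, uniform in $\{1,\dots,2n_0\}$. By the isolation lemma \cite{MVV}, any nonempty family of subsets of the coordinates has a unique member of minimum weight with probability at least $1/2$. Guess this weight by choosing $\omega_0$ uniformly from $\{1,\dots,2n_0h\}$.

Let $K$ be the space of vectors $v$ with equal block sums and
\[
Rv=\ell(v)Ru_0,\qquad Ev=\ell(v)Eu_0,\qquad \Phi v=\ell(v)\one,\qquad \sum_{i=1}^{n_0}\omega_iv_i=\ell(v)\,\omega_0 .
\]
With probability $\Omega(1/(n_0h))$ all the events above occur, and then (a) holds.

For (b), a vector of $K$ with $\ell(v)\ne0$ has a nonzero entry in every block. The vectors of $K$ with $\ell(v)=0$ lie in $\ker R$ and form a subspace of codimension at most one. Both claims now follow from the property of $R$, with $j=1$ and $j=\rho$.

For (c), write $v=\ell(v)u_*+v_0$ with $v_0\in\ker E$. Since $h|\ell(v)|\le\|v\|_1$, we have $\|v_0\|_1\le2\|v\|_1$. For $|S|\le ch$ it follows that
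\[
\|v_S\|_1\le\Big(c+\frac{4\beta}{1-2\beta}\Big)\|v\|_1\le\frac{\|v\|_1}{3\tau}.
\]
This completes the proof. \qed

\end{document}
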